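# All but a Few Latent Variables Are Absorbable in Linear Non-Gaussian Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many latent variables of a linear non-Gaussian causal model can be revealed by a finite sample. The exact distribution of two observed variables can identify any number of latent variables, provided that none of them can be absorbed in another variable. We show that at finite precision all but a few can be absorbed, whatever the graph and the coefficients. Suppose that the noises are log-concave or, more generally, have exponential tails and densities of bounded variation. With $d$ observed variables, one can delete all but $O_d(\log^{d+1}(1/\epsilon))$ latent variables and compensate in the noises of the others. The causal order and the causal effects among observed variables stay the same, and all their observational and interventional distributions move by at most $\epsilon$. We then determine the largest number of variables whose existence $n$ samples can certify. For all $n$ and $d$, up to a factor polynomial in $d$ and $\log n$, it equals $\binom{d+k}{k}$, where $k$ is the largest integer with $\binom{d+k}{k}^k\le n$. This number is polylogarithmic in $n$ for fixed $d$, and it is $d^{\sqrt c+O(1)}$ for $n=d^c$.

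## 1. Introduction

Empirical studies rarely measure every relevant variable, and a central aim of causal discovery is to learn about the variables that were left out. Linear structural equation models with independent non-Gaussian noises are a main tool for this purpose. If all variables are observed, the whole model is identifiable (Shimizu et al., 2006). If some are latent, the observed ones follow an overcomplete independent component analysis (ICA) model (Hoyer et al., 2008), whose mixing directions are still identifiable (Eriksson and Koivunen, 2004).

Salehkaleybar et al. (2020) deduced that the causal order of the observed variables is identifiable under faithfulness. They also asked when the number of variables can be recovered. They called a latent variable *absorbable* if its noise can be dropped, or moved to another variable, without changing the observed distribution. They characterized such variables graphically and showed that, in their absence, the number of variables is identifiable for almost all coefficients. There is no upper limit in this result: two observed variables may identify a million latent ones. Later work identifies edges among latent variables (Adams et al., 2021) and describes whole equivalence classes (Dai et al., 2026). Cumulant-based algorithms estimate the latent confounders along with the graph (Schkoda et al., 2024; Cai and Hara, 2026).

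Less is known about finite samples. Goyal et al. (2014) solve overcomplete ICA with polynomially many samples when the tensor powers of the columns, of some fixed order, are well conditioned. Anderson et al. (2014) construct pairs of ICA models that are exponentially close, from random directions and specially chosen Poisson sources. Xiao et al. (2026) study the difficulty of estimation for equally spaced columns. Genin (2021) shows that latent confounders rule out uniform error control for causal orientation. These negative results exhibit difficult instances. They leave open whether a favorable model, with well chosen coefficients and strongly non-Gaussian noises, could reveal a number of latent variables that grows like a power of the sample size.

We show that, for a fixed number of observed variables and a broad class of noises, no model does. For $d$ observed variables and $n$ samples, let

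$$
M_k=\binom{d+k}{k},\qquad k_n=\max\{k\ge0: M_k^{\,k}\le n\},\qquad \Phi(n,d)=M_{k_n}. \tag{1}
$$

We prove that *every* model is statistically indistinguishable from one that keeps only about $\Phi(n,d)$ of its latent variables and has the same causal effects. This remains true under adaptive interventions on the observed variables. Conversely, we give a procedure that certifies about $\Phi(n,d)$ variables in suitable models. Here "about" hides a factor polynomial in $d$ and $\log n$. The first result also has positive consequences. Guarantees proved for few latent variables extend to arbitrarily many, and for log-concave noises the observed distribution can be learned at nearly the one-dimensional rate.

The main idea is to absorb a set of variables in another set. By the pigeonhole principle, two disjoint sets of latent variables contribute almost the same cumulants, so one can be replaced by an independent copy of the other. This exchange is adapted from the bound of Eisenbrand and Shmonin (2006) for integer cones. Passing from moments to distributions is in the spirit of Daskalakis and Papadimitriou (2015). The smoothness needed for that step is supplied by the other latent variables.

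Section 2 describes the model and the counting problem. Section 3 proves the absorption theorem, and Section 4 determines how many variables can be certified. Section 5 concludes. The longer proofs are in the appendices.

## 2. Problem Definition

### 2.1 Notations

Boldface letters denote vectors, matrices and tensors. A random variable is *standardized* if it has mean zero and variance one, and $\kappa_r$ denotes the $r$-th cumulant. Logarithms are natural unless a base is shown. The symbol $C_K$ denotes a constant that depends only on $K$ and may change between occurrences.

The Hellinger distance between two laws, or between random vectors with these laws, is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It bounds the total variation distance, does not increase under a common randomized map, and is lower semicontinuous under weak convergence. Its square is subadditive on products. Note that $M_{k+1}\le(d+1)M_k$.

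### 2.2 System Model

We use the acyclic model $\mathbf V=\mathbf A\mathbf V+\mathbf N$ of Salehkaleybar et al. (2020). It has $p$ variables with independent, centered, non-Gaussian noises. The first $d\ge2$ variables form the observed vector $\mathbf V_o$. The others are latent and may lie anywhere in the graph. The entries of $(\mathbf I-\mathbf A)^{-1}$ are the total causal effects. The model is *faithful* if the total effect of $V_i$ on $V_j$ is nonzero whenever there is a directed path from $V_i$ to $V_j$.

Eliminating the latent variables gives

$$
\mathbf V_o=\mathbf D\mathbf V_o+\mathbf U,\qquad \mathbf U=\mathbf N_o+\mathbf A_{ol}(\mathbf I-\mathbf A_{ll})^{-1}\mathbf N_l, \tag{2}
$$

where $\mathbf D=\mathbf A_{oo}+\mathbf A_{ol}(\mathbf I-\mathbf A_{ll})^{-1}\mathbf A_{lo}$. An intervention on observed variables replaces the corresponding rows of the first equation and leaves $\mathbf U$ unchanged.

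**Definition 1 (Regularity).** A random variable is *$K$-regular* if, for every $q\ge1$, the standardized sum $\bar N$ of $q$ independent copies of it satisfies:

- **(R1)** $|\kappa_r(\bar N)|\le r!\,K^r$ for all $r\ge2$;
- **(R2)** $\bar N$ has a density whose total variation is at most $K$.

Under (R1), the series $\log \mathbb E e^{s\bar N}=\sum_{r\ge2}\kappa_r(\bar N)s^r/r!$ is valid for $|s|<1/K$. The next lemma, proved in Appendix A, shows that regularity can be checked on the variable itself.

**Lemma 2.** *Let $K_0\ge1$. A standardized variable $N$ with $\mathbb Ee^{|N|/K_0}\le2$ and a density of total variation at most $K_0$ is $8K_0$-regular. In particular, every variable with a log-concave density is $32$-regular.*

Uniform, Laplace, exponential and logistic noises are therefore covered. The following assumption is in force throughout.

**Assumption 1.** All noises are $K$-regular, for a fixed $K\ge32$.

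Nothing is assumed about $p$, the graph, the coefficients or the noise variances.

An *experiment of size $n$* records the observed variables on $n$ independent units. On each unit it may set any of the observed variables to chosen values, depending on the earlier records. Observational sampling is a special case.

No experiment can bound $p$ from above, because a very weak latent variable can always be added. The meaningful question is how many variables can be shown to exist. This is a one-sided inference problem in the sense of Donoho (1988).

**Definition 3 (Valid count).** A statistic $\hat p$, computed from an experiment of size $n$, is a *valid count* if $\Pr(\hat p\le p)\ge0.95$ in every model with $d$ observed variables. Let $R_K(n,d)$ be the supremum of the integers $r$ such that some valid count satisfies $\Pr(\hat p\ge r)\ge1/2$ in at least one model.

Thus $R_K(n,d)$ refers to the best method applied to the most favorable model. An upper bound on it constrains every model individually.

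## 3. Absorbing Latent Variables

Exact absorption of one variable in another requires their columns in the mixing matrix to be parallel. Sets of variables can imitate each other without any parallel columns.

**Example 1.** Let $d=2$, and take $2q$ latent root variables with identically distributed uniform noises. Let the $j$-th one act on $(V_1,V_2)$ with coefficients $(\cos\theta_j,\sin\theta_j)$, where $\theta_j=\pi(j-\frac12)/(2q)$. No variable is absorbable. However, for even $r<2q$, the sum of $\cos^r(\theta-\theta_j)$ over odd $j$ is constant in $\theta$ and equals the sum over even $j$. Delete the variables with odd index, and add to each remaining latent noise an independent copy of itself. No observed cumulant of order below $2q$ changes.

We will show that such an exchange is always available, without any symmetry.

**Definition 4 (Reduction).** Assign an integer $\lambda_j\ge0$ to each latent variable $V_j$, and replace $N_j$ by the sum of $\lambda_j$ independent copies of itself. Then eliminate each variable with $\lambda_j=0$ by substituting its equation into those of its children. The result is a *reduction* of the model. We write $\tilde{\mathbf U}$ for its vector in (2).

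**Lemma 5.** *A reduction satisfies Assumption 1. It has the same matrix $\mathbf D$, the same noises for the observed variables, and the same total effects among all surviving variables. If the original model is faithful, then so is the reduction, and the ancestral relations among the surviving variables are unchanged.*

**Proof.** A sum of copies of a $K$-regular variable is $K$-regular by definition. It remains non-Gaussian because its cumulants are multiplied by $\lambda_j$. Substitution does not change the solution of the equations, so it preserves the total effects. These include $(\mathbf I-\mathbf D)^{-1}$. A path in the new graph comes from a path in the old one. Under faithfulness, a path between survivors in the old graph gives a nonzero total effect, which in turn forces a path in the new graph. ∎

The next proposition is the key step. It absorbs a set $S$ in a set $T$, and its proof is given in Appendix B. Put $\Gamma=\lceil4000K^4d^5\rceil$.

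**Proposition 6.** *Let $k\ge2$ and $w\ge3$ be integers with $w/\log w\ge4kM_k$, and let $m\ge\Gamma w$. Let $\mathbf b_1,\dots,\mathbf b_m\in\mathbb R^d$ be arbitrary. Let $N_1,\dots,N_m$ be independent, standardized and $K$-regular, with independent copies $N'_1,\dots,N'_m$. Then there are disjoint sets $S,T\subseteq\{1,\dots,m\}$, with $S\neq\emptyset$, such that*

$$
H\Big(\sum_{j=1}^m\mathbf b_jN_j,\ \ \sum_{j\notin S}\mathbf b_jN_j+\sum_{j\in T}\mathbf b_jN'_j\Big)\le20\,w\Big(\frac{k\log w}{w}\Big)^{(k+1)/2}. \tag{3}
$$

For fixed $d$ and $K$ and large $m$, take $w=\lfloor m/\Gamma\rfloor$ and $k$ of order $(w/\log w)^{1/(d+1)}$. The right side of (3) is then at most $\exp(-c\,m^{1/(d+1)})$ for some $c>0$. The second model uses a subset of the original columns, and each of its noises is an original noise or a sum of two copies. So this closeness requires neither nearly parallel columns nor nearly Gaussian noises.

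The errors in (3) are summable, so the step can be repeated.

**Theorem 7.** *Let $0<\epsilon<1$, let $k\ge1$ be an integer, and put $Y=\max\{M_k,\epsilon^{-2/k}\}$. Every model has a reduction with at most*

$$
C_K\,d^{15}\,k\,Y\log Y
$$

*latent variables such that $H(\mathbf U,\tilde{\mathbf U})\le\epsilon$.*

**Proof.** Put $k'=k+5$ and $X=(16000\,\Gamma)^2Y$. Then $X\ge(d+1)^5M_k\ge M_{k'}$. Let $w_0\ge3$ be the smallest integer with $w_0/\log w_0\ge4k'X$.

Start with all $\lambda_j=1$, and let $m$ denote the current number of nonzero $\lambda_j$. After moving the standard deviations into the vectors, the latent part of $\tilde{\mathbf U}$ has the form required in Proposition 6. While $m\ge\Gamma w_0$, apply that proposition with order $k'$ and $w=\lfloor m/\Gamma\rfloor$. Set $\lambda_j$ to zero on $S$ and double it on $T$.

Each step lowers $m$, so each value of $w$ is used at most $\Gamma$ times. For $w\ge w_0$ we have $k'\log w/w\le1/(4X)$. By the triangle inequality, the total change is at most

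$$
20\Gamma\sum_{w\ge w_0}w\Big(\frac{k'\log w}{w}\Big)^{k/2+3}
\le20\Gamma\,X^{-k/2}\,\frac{(k+5)^3}{2^k}\sum_{w\ge3}\frac{\log^3w}{w^2}.
$$

The last sum is below $7$, and $(k+5)^32^{-k}\le108$. Also $X^{-k/2}\le\epsilon/(16000\,\Gamma)$. Hence the total change is at most $\epsilon$. Adding the independent vector $\mathbf N_o$ does not increase it.

Fewer than $\Gamma w_0$ latent variables remain, and $w_0=O(kX\log(kX))$. Since $Y>\max\{d,k\}$, we have $\log(kX)\le C_K\log Y$. This gives the stated bound. ∎

For fixed $d$ and small $\epsilon$, put $t=\log(\epsilon^{-2})$ and $k=\lceil t/\log t\rceil$. The number of remaining latent variables is then

$$
O\Big(\frac{(\log(1/\epsilon))^{d+1}}{(\log\log(1/\epsilon))^{d}}\Big). \tag{4}
$$

The proof alters only a $d$-dimensional linear function of the latent noises. It therefore applies equally when the observed variables depend on that function in a nonlinear way. On the other hand, (R2) cannot simply be dropped. If $N_j=\pm1$ and the $\mathbf b_j$ are linearly independent over $\mathbb Q$, then the two laws in (3) are mutually singular.

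**Corollary 8.** *Let $0<\delta<1$ and $n\ge3$. Every model has a reduction with at most $C_{K,\delta}\,d^{17}\,\Phi(n,d)\log n$ latent variables and the following property. For every experiment of size $n$, the laws of the outcome under the two models are within $\delta$ in total variation.*

**Proof.** Apply Theorem 7 with $\epsilon=\delta/\sqrt n$ and $k=k_n+1$. By (1), $n^{1/k}<M_k$, so $Y\le\delta^{-2}(d+1)\Phi$. Moreover $k_n\le\log n$ and $k\log\Phi\le2\log n$. Thus $k\log Y\le C_\delta\, d\log n$, which gives the bound on the number of variables.

The outcome of an experiment is a randomized function of $n$ independent copies of $\mathbf U$. This function depends on the model only through $\mathbf D$, so by Lemma 5 it is the same for both models. The total variation distance is therefore at most $\sqrt n\,H(\mathbf U,\tilde{\mathbf U})\le\delta$. ∎

Consider any method for the causal order or the causal effects among observed variables, and any class of faithful models that is closed under reductions. Suppose that, with $n$ samples, the method errs with probability at most $\alpha$ on the members that have at most the number of latent variables in Corollary 8. Then it errs with probability at most $\alpha+\delta$ on the whole class. In this sense, a polylogarithmic bound on the number of latent variables can be assumed at no cost when $d$ is fixed.

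A second consequence concerns estimation of the observed distribution. The proof is in Appendix C.

**Corollary 9.** *Fix $d$ and $\Lambda>1$. Consider all models with log-concave noises, and any number of variables, in which the eigenvalues of the covariance of $\mathbf V_o$ lie in $[1/\Lambda,\Lambda]$. The law of $\mathbf V_o$ can be estimated from $n$ samples with expected squared Hellinger error $O(n^{-4/5}\log^{d+1}n)$, uniformly over these models.*

The minimax rate for one log-concave density on the line is $n^{-4/5}$. For general log-concave densities on $\mathbb R^d$, no estimator does better than $n^{-2/(d+1)}$ (Kim and Samworth, 2016).

## 4. Recovering the Number of Variables from Finite Samples

We first construct a valid count. We then show that it matches the limit imposed by Corollary 8.

### 4.1 A Valid Count

The *rank* of a real symmetric tensor of order $k$ is the smallest number of terms $c\,\mathbf x^{\otimes k}$, with real $c$ and $\mathbf x$, that sum to it. The $k$-th cumulant tensor $\boldsymbol\kappa$ of $\mathbf V_o$ has one such term for each variable, so its rank is at most $p$. Algorithm 1 returns the smallest rank in a confidence region for $\boldsymbol\kappa$. Its estimator is based on a formula of Good (1975). We write $\|\cdot\|_\infty$ for the largest absolute entry.

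> **Algorithm 1**
>
> 1. **Input:** $n$ observational samples and an odd integer $k\ge3$.
> 2. Form $\lfloor n/k\rfloor$ disjoint blocks of $k$ samples. For each block $\mathbf V^{(1)},\dots,\mathbf V^{(k)}$, compute $\mathbf Z=\sum_{l=1}^k e^{2\pi\mathrm il/k}\,\mathbf V^{(l)}$.
> 3. Let $\hat{\boldsymbol\kappa}$ be the average of $k^{-1}\operatorname{Re}(\mathbf Z^{\otimes k})$ over the blocks.
> 4. Let $\hat\sigma^2$ be the average squared Euclidean norm of the samples. Put $\hat\tau=(32K\sqrt d\,k^2\hat\sigma)^k/\sqrt n$.
> 5. **Output:** the smallest rank $\hat p$ of a symmetric tensor $\mathbf T$ with $\|\mathbf T-\hat{\boldsymbol\kappa}\|_\infty\le\hat\tau$.

The proof of the next proposition is given in Appendix D.

**Proposition 10.** *There is a constant $C_K^*\ge1$ with the following property. Suppose that $k\ge3$ is odd and that $m$ is an integer with*

$$
d\le m\le\min\Big\{\binom{d+k-1}{k},\ \frac{n^{1/k}}{C^*_K\,d^3k^4}\Big\}. \tag{5}
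$$

*Then Algorithm 1 is a valid count. Moreover, there is a faithful model with $m$ variables, log-concave noises and no absorbable variable in which $\hat p\ge m/(8d\log_2k)$ with probability at least $0.95$.*

### 4.2 The Number of Variables That Can Be Certified

**Theorem 11.** *For all $n\ge3$ and $d\ge2$,*

$$
\frac{\Phi(n,d)}{C_K\,d^4\log^5n}\ \le\ R_K(n,d)\ \le\ C_K\,d^{17}\,\Phi(n,d)\log n. \tag{6}
$$

*For fixed $d$ and $K$, there are $c,C>0$ such that for all large $n$,*

$$
c\,\frac{(\log n)^{d-1}}{(\log\log n)^{d}}\ \le\ R_K(n,d)\ \le\ C\,\frac{(\log n)^{d+1}}{(\log\log n)^{d}}. \tag{7}
$$

*The lower bounds are attained without interventions.*

**Proof.** Suppose that a valid count is at least $r$ with probability at least $1/2$ in some model. Take the reduction from Corollary 8 with $\delta=1/3$. Under that reduction, the count is at least $r$ with probability at least $1/6>0.05$. By validity, the reduction has at least $r$ variables. This proves the upper bound in (6).

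The constant count $\hat p=d$ is valid, so $R_K\ge d$. This proves the lower bound in (6) when $k_n\le2$. Otherwise, let $k\ge3$ be the odd member of $\{k_n-1,k_n\}$. Then

$$
n^{1/k}\ge\Phi,\qquad \binom{d+k-1}{k}=\frac{d}{d+k}M_k\ge\frac{\Phi}{(d+1)k}.
$$

Put $m=\lfloor\Phi/(C_K^*d^3k^4)\rfloor$. If $m<d$, the bound $R_K\ge d$ again suffices. If $m\ge d$, then (5) holds and Proposition 10 applies. Since $k\le\log n$, the lower bound in (6) follows.

For fixed $d$, the integer $k_n$ is of order $\log n/\log\log n$, and $\Phi$ is of order $k_n^d$. This gives the upper bound in (7). For the lower bound, let $k$ be the largest odd integer below $\log n/((d+4)\log\log n)$. Then $n^{1/k}\ge(\log n)^{d+4}$, so for large $n$ condition (5) holds with $m=\binom{d+k-1}{k}$. This $m$ is of order $k^{d-1}$, and Proposition 10 completes the proof. ∎

**Example 2.** With two observed variables, the exact distribution can identify any number of latent variables. By (7), the number that $n$ samples can certify is $O(\log^3n)$ in every model.

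**Example 3.** Let $n=\lfloor d^c\rfloor$, with $c\ge1$ fixed and $d\to\infty$. Then $k_n=\sqrt c+O(1)$, and (6) gives

$$
R_K(n,d)=d^{\sqrt c+O(1)},
$$

with an absolute constant in the $O(1)$. Certifying $d^a$ variables thus takes $d^{a^2+O(a)}$ samples in the most favorable model.

The lower bounds also show that Corollary 8 is optimal up to the polynomial factors in (6). This remains so if any model satisfying Assumption 1 is allowed in place of a reduction.

## 5. Conclusions

We showed that in every linear non-Gaussian causal model with regular noises, all but a few latent variables can be absorbed in the others. The causal effects among observed variables are preserved exactly, and their distributions are preserved to a prescribed accuracy. We also determined how many variables a sample can certify, up to a factor polynomial in $d$ and $\log n$. Identifiability results for latent structure can therefore be turned into valid conclusions only for systems up to this size. Methods that target the observed variables, in contrast, need only be analyzed for systems up to this size.

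We did not optimize the constants or the powers of $d$, and they are too large for numerical use at small sample sizes. For fixed $d$, the exact exponent of $\log n$ remains open between $d-1$ and $d+1$. Algorithm 1 computes a tensor rank, and we do not claim that it is computationally efficient.

## Appendix A. Proof of Lemma 2

Call a density *smooth* if it is the convolution of a probability law with a nondegenerate Gaussian law. Such a density is positive, and all its derivatives are bounded and integrable. Write $\partial_{\mathbf v}$ for the derivative along a vector $\mathbf v$, and put $I_{\mathbf v}(f)=\int(\partial_{\mathbf v}f)^2/f$.

We need three facts about this Fisher information. Part (a) below is a directional version of a result of Bobkov et al. (2014), proved here through the inequality of Glaeser (1963). Parts (b) and (c) use the classical argument behind Stam's inequality.

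**Lemma 12.** *Let $f_1,f_2,\dots$ be smooth densities on $\mathbb R^d$, where $d\ge1$, and let $J>0$.*

*(a) If $\|\partial_{\mathbf v}f_i\|_1\le J$ for $i\le3$, then $I_{\mathbf v}(f_1*f_2*f_3)\le10J^2$.*

*(b) If $I_{\mathbf v}(f_i)\le J^2$ for $i\le q$, then $I_{\mathbf v}(f_1*\dots*f_q)\le J^2/q$.*

*(c) Suppose that $I_{\mathbf v_i}(f_i)\le J^2$ for $i\le r$. Let $f=f_1*\dots*f_r*\mu$ for a probability law $\mu$. Then*

$$
\int\frac{(\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_r}f)^2}{f}\le J^{2r},\qquad\|\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_r}f\|_1\le J^r.
$$

**Proof.** (a) Let $f=f_1*f_2*f_3$. Placing one derivative on each factor gives $\|\partial^j_{\mathbf v}f\|_1\le J^j$ for $j\le3$. Define

$$
G(\mathbf x)=\sup_{|s|\le1/J}|\partial_{\mathbf v}^2f(\mathbf x+s\mathbf v)|\le|\partial^2_{\mathbf v}f(\mathbf x)|+\int_{-1/J}^{1/J}|\partial_{\mathbf v}^3f(\mathbf x+s\mathbf v)|\,ds.
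$$

Then $\int G\le3J^2$. Since $f(\mathbf x\pm s\mathbf v)\ge0$, Taylor's formula gives $|\partial_{\mathbf v}f|\le f/s+Gs/2$ for $0<s\le1/J$. The choice $s=\min\{1/J,\sqrt{2f/G}\}$ yields $(\partial_{\mathbf v}f)^2/f\le2G+4J^2f$. Integration gives (a).

(b) Let $\mathbf X_i\sim f_i$ be independent. The scores $(\partial_{\mathbf v}f_i/f_i)(\mathbf X_i)$ are independent and centered. The score of $\sum_i\mathbf X_i$ is the conditional expectation, given this sum, of any one of them. It is therefore also the conditional expectation of their average. Jensen's inequality gives (b).

(c) Add an independent vector with law $\mu$ to the sum. The ratio $\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_r}f/f$, evaluated at the total, is the conditional expectation of $\prod_i(\partial_{\mathbf v_i}f_i/f_i)(\mathbf X_i)$. Jensen's inequality and independence give the first bound. The second follows by Cauchy–Schwarz. ∎

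We now prove Lemma 2. For complex $s$ with $|s|\le1/(2K_0)$, we have $|\mathbb Ee^{sN}-1|\le\sqrt2-1$, and hence $|\log\mathbb Ee^{sN}|\le1$. Cauchy's estimate gives $|\kappa_r(N)|\le r!(2K_0)^r$. Since $\kappa_r(\bar N)=q^{1-r/2}\kappa_r(N)$, condition (R1) follows.

For $q\le2$, the density of $\bar N$ has variation at most $\sqrt2K_0$. For $q\ge3$, add a small Gaussian variable to each copy. By Lemma 12, the sum has Fisher information at most $10K_0^2/\lfloor q/3\rfloor\le50K_0^2/q$. Its density thus has variation at most $K_0\sqrt{50/q}$. This bound persists as the Gaussian variances tend to zero, and standardizing gives (R2) with constant $8K_0$.

A standardized log-concave variable has a unimodal density bounded by $1$, and it satisfies $\Pr(|N|>t)\le e^{1-t}$ (Lovász and Vempala, 2007). So the hypotheses hold with $K_0=4$. ∎

## Appendix B. Proof of Proposition 6

If some $\mathbf b_j$ is zero, take $S=\{j\}$ and $T=\emptyset$. Assume from now on that none is zero. Put $x=k\log w/w\le1/4$. We may assume that $wx^{(k+1)/2}\le1/4$, since otherwise the right side of (3) exceeds $\sqrt2$. Define

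$$
\ell=\lceil k\log w\rceil,\quad a=\sqrt{\frac{\ell}{2w}},\quad \rho=\frac{a}{Kd},\quad J=\frac{\rho}{e^2},\quad q=\Big\lceil\frac{10K^2d^2}{J^2}\Big\rceil,\quad \eta=2wa^{k+1}.
$$

Then $1/w\le a^2\le x$, so $a\le1/2$ and $\eta\le2wx^{(k+1)/2}\le1/2$. Also $q\le1100K^4d^4w/\ell$.

**Step 1: setting variables aside for smoothing.** Every finite family of nonzero vectors contains a basis of its span in which all members have coordinates in $[-1,1]$. Indeed, a basis of maximal volume has this property by Cramer's rule. Such a basis is called a barycentric spanner (Awerbuch and Kleinberg, 2008).

Remove a spanner from $\{\mathbf b_j\}$, then a spanner of what is left, and so on, until $3q\ell$ *layers* have been removed. This is similar to the peeling of Agarwal et al. (2008). The layers contain at most $3q\ell d\le3300K^4d^5w$ vectors, so at least $w$ indices remain. Let $W$ be a set of $w$ of them. Each $\mathbf b_j$ with $j\in W$ has coordinates in $[-1,1]$ with respect to every layer.

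Choose a spanner $\mathbf v_1,\dots,\mathbf v_{d'}$ of $\{\mathbf b_j:j\in W\}$, where $d'\le d$. Let $\mathbf c_j\in[-1,1]^{d'}$ be the coordinate vector of $\mathbf b_j$ in this basis. For $E\subseteq W$, put $\boldsymbol\xi_E=\sum_{j\in E}\mathbf c_jN_j$.

**Step 2: choosing $S$ and $T$.** For a power series $F=\sum_\alpha F_\alpha\mathbf z^\alpha$ in $d'$ variables, define $\|F\|=\sum_\alpha|F_\alpha|\rho^{|\alpha|}$. This norm is submultiplicative. The cumulant generating series of $\boldsymbol\xi_E$ is

$$
\Psi_E(\mathbf z)=\sum_{j\in E}\sum_{r\ge2}\frac{\kappa_r(N_j)}{r!}(\mathbf c_j\cdot\mathbf z)^r .
$$

By (R1), the term indexed by $(j,r)$ has norm at most $(Kd\rho)^r=a^r$. Hence $\|\Psi_E\|\le2wa^2=\ell$, and the part of $\Psi_E$ of degree above $k$ has norm at most $\eta$.

The parts of degree at most $k$ lie in a ball of radius $\ell$ in a real normed space of dimension at most $M_k$. Suppose that these parts, for the $2^w$ subsets $E$, were pairwise more than $\eta$ apart. A comparison of volumes would give

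$$
2^w\le(1+2\ell/\eta)^{M_k}\le(3a^{1-k})^{M_k}\le a^{-(k+1)M_k}\le w^{kM_k}\le e^{w/4},
$$

which is false. So two distinct subsets have low-degree parts within $\eta$ of each other. Removing their intersection does not change the difference of their series. We obtain disjoint sets $S,T\subseteq W$, named so that $S\ne\emptyset$.

Since $|S|+|T|\le w$, the part of $\Psi_T-\Psi_S$ of degree above $k$ has norm at most $\eta$. Thus $\|\Psi_T-\Psi_S\|\le2\eta\le1$. The series $F=\exp(\Psi_T-\Psi_S)$ therefore satisfies

$$
F_0=1,\qquad\|F-1\|\le4\eta,\qquad\|F\|\le3,\qquad Fe^{\Psi_S}=e^{\Psi_T}. \tag{8}
$$

**Step 3: bounds on derivatives and moments.** Add the same small nondegenerate Gaussian noise to both vectors in (3), and let $f$ and $g$ be the resulting densities. By lower semicontinuity, it suffices to bound $H(f,g)$ independently of the Gaussian variance. Let $\phi$ be the density of $\sum_{j\notin S}\mathbf b_jN_j$ plus the Gaussian noise. Then

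$$
f(\mathbf y)=\mathbb E\,\phi\Big(\mathbf y-\sum_i\xi_{S,i}\mathbf v_i\Big),\qquad g(\mathbf y)=\mathbb E\,\phi\Big(\mathbf y-\sum_i\xi_{T,i}\mathbf v_i\Big).
$$

Split the Gaussian noise into independent pieces, one for each layer. Consider the smooth density of one piece plus the sum of $\mathbf b_jN_j$ over its layer. By (R2), its derivative along any vector of that layer has $L^1$ norm at most $K$. By Step 1, its derivative along any $\mathbf v_i$ then has $L^1$ norm at most $Kd$.

Arrange the layers in $\ell$ groups of $q$ triples. By Lemma 12(a) and (b), each group has $I_{\mathbf v_i}\le10K^2d^2/q\le J^2$ for every $i$. All $\ell$ groups are convolution factors of both $\phi$ and $f$. Write $\partial^\alpha=\prod_i(-\partial_{\mathbf v_i})^{\alpha_i}$. Lemma 12(c) gives

$$
\|\partial^\alpha\phi\|_1\le J^{|\alpha|},\qquad\int\frac{(\partial^\alpha f)^2}{f}\le J^{2|\alpha|}\qquad(|\alpha|\le\ell). \tag{9}
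$$

For $E\subseteq W$, condition (R1) gives $\mathbb E\exp(\pm d\rho\,\xi_{E,i})\le\exp(2wa^2)=e^\ell$. By convexity, $\mathbb E\exp(\rho\|\boldsymbol\xi_E\|_1)\le2e^\ell$. Consequently, for every $r$,

$$
\mathbb E\|\boldsymbol\xi_E\|_1^r/r!\le2e^\ell\rho^{-r}. \tag{10}
$$

**Step 4: comparing the densities.** The coefficient of $\mathbf z^\alpha$ in $e^{\Psi_E}$ is $[e^{\Psi_E}]_\alpha=\mathbb E\boldsymbol\xi_E^\alpha/\alpha!$. Let $|\beta|<\ell$ and $r=\ell-|\beta|$. Apply Taylor's formula with integral remainder to $\partial^\beta\phi$. By (9) and (10),

$$
\Big\|\partial^\beta f-\sum_{|\alpha|<r}[e^{\Psi_S}]_\alpha\,\partial^{\alpha+\beta}\phi\Big\|_1\le J^\ell\,\frac{\mathbb E\|\boldsymbol\xi_S\|_1^r}{r!}\le2e^{-\ell}\rho^{|\beta|}. \tag{11}
$$

Multiply by $F_\beta$ and sum over $|\beta|<\ell$. By (8),

$$
\Big\|\sum_{|\beta|<\ell}F_\beta\,\partial^\beta f-\sum_{|\gamma|<\ell}[e^{\Psi_T}]_\gamma\,\partial^\gamma\phi\Big\|_1\le6e^{-\ell}.
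$$

The argument for (11), with $T$ in place of $S$ and $\beta=0$, shows that the second sum is within $2e^{-\ell}$ of $g$ in $L^1$. Hence

$$
g-f=u_1+u_2,\qquad u_1=\sum_{0<|\beta|<\ell}F_\beta\,\partial^\beta f,\qquad\|u_2\|_1\le8e^{-\ell}.
$$

By (9) and Minkowski's inequality, $(\int u_1^2/f)^{1/2}\le\|F-1\|\le4\eta$. Distinguishing the cases $|u_1|\ge|u_2|$ and $|u_1|<|u_2|$, we have pointwise

$$
(\sqrt g-\sqrt f)^2\le\min\Big\{\frac{(g-f)^2}{f},\,|g-f|\Big\}\le\frac{4u_1^2}{f}+2|u_2|.
$$

Therefore $H(f,g)\le8\eta+4e^{-\ell/2}$. Finally, $\eta\le2wx^{(k+1)/2}$ and $e^{-\ell/2}\le w^{-k/2}\le wx^{(k+1)/2}$. This proves (3). ∎

## Appendix C. Proof of Corollary 9

Constants in this appendix depend on $d$ and $\Lambda$. We use three published facts.

1. The standardized log-concave densities on $\mathbb R$ have a Hellinger $\delta$-net of log-cardinality $O(\delta^{-1/2})$ (Kim and Samworth, 2016).
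2. Centered log-concave densities on $\mathbb R^d$, with covariances bounded above and below, have a common envelope $Ce^{-|\mathbf x|/C}$ (Kim and Samworth, 2016).
3. If a class has a Hellinger $\epsilon$-net of log-cardinality at most $n\epsilon^2$, with $n\epsilon^2\ge1$, then some estimator has squared Hellinger risk $O(\epsilon^2)$ on it (Birgé, 1983).

Let $\epsilon$ be small. By (4), each law in the class is within $\epsilon$ of the law $Q$ of a sum $\sum_{j\le m}\mathbf b_jN_j$. Here $m=O(\log^{d+1}(1/\epsilon))$, and the $N_j$ are standardized and log-concave. The covariance of $Q$ is bounded above and below. To see this, compare one-dimensional marginals, using Chebyshev's inequality and the fact that a log-concave density with standard deviation $\sigma$ is at most $1/\sigma$. In particular, the $\mathbf b_j$ are bounded.

Round the $\mathbf b_j$ to a grid of mesh $\epsilon^4/\sqrt m$. This moves the sum by $O(\epsilon^4)$ in $L^2$. The densities before and after rounding are unimodal on lines, so by Fact 2 their derivatives in unit directions have bounded total mass. Convolving either density with a Gaussian of standard deviation $\epsilon^2$ therefore changes it by $O(\epsilon^2)$ in $L^1$. After this convolution, the two densities differ by $O(\epsilon^4/\epsilon^2)$ in $L^1$. Thus rounding costs $O(\epsilon)$ in Hellinger distance.

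Next replace each noise law by a member of an $(\epsilon/\sqrt m)$-net from Fact 1. This costs at most $\epsilon$. We obtain an $O(\epsilon)$-net for the class, of log-cardinality

$$
O\big(m\log(m/\epsilon)+m^{5/4}\epsilon^{-1/2}\big)=O(m^{5/4}\epsilon^{-1/2}).
$$

Fact 3 now applies with $\epsilon^2$ of order $n^{-4/5}\log^{d+1}n$. ∎

## Appendix D. Proof of Proposition 10

**Validity.** Put $\sigma^2=\mathbb E|\mathbf V_o|^2$. Each standardized observed variable $X$ is a combination of standardized noises whose squared coefficients sum to one. So $X$ satisfies (R1), and $\mathbb Ee^{\pm X/(2K)}\le e^{1/2}$. It follows that

$$
(\mathbb E|X|^r)^{1/r}\le4Kr\qquad(r\ge2). \tag{12}
$$

In particular, $\mathbb E|\mathbf V_o|^4\le(16K)^4\sigma^4$. If $C_K^*$ is large enough, then (5) implies $n\ge k$ and $n\ge160(16K)^4$. By Chebyshev's inequality, $\sigma/2\le\hat\sigma\le2\sigma$ with probability at least $0.975$.

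The sum $\sum_{l=1}^ke^{2\pi\mathrm ilr/k}$ vanishes for $0<r<k$ and equals $k$ for $r=k$. Hence, for real $\mathbf u$,

$$
\log\mathbb Ee^{s\,\mathbf u\cdot\mathbf Z}=k\,\kappa_k(\mathbf u\cdot\mathbf V_o)\,s^k/k!+O(s^{k+1}).
$$

Thus $\mathbb E\mathbf Z^{\otimes k}=k\boldsymbol\kappa$, and $\hat{\boldsymbol\kappa}$ is unbiased.

By (12), each coordinate of $\mathbf Z$ has $L^{2k}$ norm at most $8Kk^2\sigma$. Since $k^2\lfloor n/k\rfloor\ge n$, Hölder's inequality shows that each of the $d^k$ entries of $\hat{\boldsymbol\kappa}$ has variance at most $(8Kk^2\sigma)^{2k}/n$. By Markov's inequality and $\sqrt{40}\le2^k$, with probability at least $0.975$,

$$
\|\hat{\boldsymbol\kappa}-\boldsymbol\kappa\|_\infty\le(16K\sqrt d\,k^2\sigma)^k/\sqrt n.
$$

Therefore, with probability at least $0.95$,

$$
\|\hat{\boldsymbol\kappa}-\boldsymbol\kappa\|_\infty\le\hat\tau\le(64K\sqrt d\,k^2\sigma)^k/\sqrt n. \tag{13}
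$$

On this event $\boldsymbol\kappa$ is feasible in Step 5 of the algorithm, so $\hat p\le p$.

**The model.** Choose a set $\mathcal A$ of $m$ vectors $\alpha\in\mathbb Z_{\ge0}^d$ with $|\alpha|=k$, including the $d$ vectors $k\mathbf e_i$. For signs $\varepsilon_\alpha$ to be fixed below, let

$$
\mathbf V_o=\sum_{\alpha\in\mathcal A}\frac{\alpha}{k}\,\varepsilon_\alpha(E_\alpha-1),
$$

where the $E_\alpha$ are independent standard exponential variables. The terms with $\alpha=k\mathbf e_i$ are the noises of the observed variables. Every other term comes from a latent root with at least two observed children, and there are no further edges. The model is faithful, has no absorbable variable, and satisfies $\sigma^2\le m$.

Consider the homogeneous Lagrange polynomials

$$
P_\alpha(\mathbf x)=\prod_{i=1}^d\ \prod_{j=0}^{\alpha_i-1}\frac{kx_i-j(x_1+\dots+x_d)}{\alpha_i-j}.
$$

For $\beta\in\mathcal A$, we have $P_\alpha(\beta/k)=\prod_i\binom{\beta_i}{\alpha_i}$, which is $1$ if $\beta=\alpha$ and $0$ otherwise. Let $L_\alpha$ be the linear functional on symmetric tensors with $L_\alpha(\mathbf x^{\otimes k})=P_\alpha(\mathbf x)$. Each of the $k$ linear factors of $P_\alpha$ has coefficients bounded by $k$. Since $k$ is odd and $\kappa_k(E_\alpha)=(k-1)!$,

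$$
|L_\alpha(\mathbf T)|\le(kd)^k\|\mathbf T\|_\infty,\qquad L_\alpha(\boldsymbol\kappa)=\varepsilon_\alpha(k-1)!. \tag{14}
$$

**The signs.** We count sign patterns, as in lower bounds for approximation by ridge functions (Maiorov, 1999). By a theorem of Warren (1968), $m$ real polynomials of degree at most $k$ in $\nu$ variables, with $1\le\nu\le m$, take at most $(4ekm/\nu)^\nu$ sign patterns in $\{-1,1\}^m$.

Let $r=\lfloor m/(8d\log_2k)\rfloor$, and suppose first that $r\ge1$. Since $k$ is odd, a tensor of rank at most $r$ can be written as $\mathbf T=\sum_{i\le r}\mathbf x_i^{\otimes k}$. The $m$ numbers $L_\alpha(\mathbf T)$ are then polynomials of degree $k$ in $\nu=rd$ variables. With $y=m/\nu\ge8\log_2k$, we have $\log_2(4eky)<y$. So fewer than $2^m$ sign patterns occur, and we take $(\varepsilon_\alpha)$ to be one that does not. If $r=0$, any signs will do.

For every $\mathbf T$ of rank at most $r$, there is now an $\alpha$ with $\varepsilon_\alpha L_\alpha(\mathbf T)\le0$. By (14),

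$$
\|\mathbf T-\boldsymbol\kappa\|_\infty\ge\frac{(k-1)!}{(kd)^k}\ge(6d)^{-k}.
$$

On the event (13), every tensor that is feasible in Step 5 satisfies

$$
\|\mathbf T-\boldsymbol\kappa\|_\infty\le2\hat\tau<\frac{(128K\sqrt{dm}\,k^2)^k}{\sqrt n}\le(6d)^{-k},
$$

where the last inequality follows from (5) once $C_K^*\ge(768K)^2$. Hence $\hat p\ge r+1>m/(8d\log_2k)$ on that event. ∎
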